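# ENTROPY AND THE ERROR OF A LAGRANGE MULTIPLIER METHOD FOR TWO RANDOM MIN-MAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pearsall's Lagrange multiplier method solves a min-max problem in which the attacker mixes tactics and obeys his resource limits only on average. For two partitioned problems with random data, we determine how far the resulting value lies from the true min-max value. Let $H$ be the entropy of the method's mixed strategy. All results hold with high probability and up to factors polynomial in the number of cells. The mixing probabilities are assumed bounded away from zero.

For a linear protection problem with a fixed number $k$ of attacker resources and bounded data of bounded density, the error is $e^{-H/k}$. With one resource, one target per cell and uniform integer data from $\{1,\dots,R\}$, the method's defense ceases to be exactly optimal at $R=e^H$. For Pearsall's ABM/shelter problem with random cities, the error is $e^{-2H}$ among defenses that obey a limit on total shelters. That limit is sometimes redundant but cannot always be dropped.

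## PREFACE

The question treated here comes from Pearsall [15]. He ends his paper with the objection that it solves the wrong problem, and replies that the answer will often be close. He also regards the attacker's mixed strategy as a device with no role in actual play. It turns out that the entropy of this strategy determines how close the answer is.

Several tools are borrowed. Second moments for random subset sums come from Karmarkar, Karp, Lueker and Odlyzko [11]. The division of a Fourier integral into low and high frequencies follows [4], [5] and [10]. The argument that excludes ties in Section VI is a variant of the isolation argument of [13].

## I. INTRODUCTION

In a constrained min-max problem a defender spends a budget, after which an attacker observes the defense and spends his own resources. Everett [8] and Pugh [16] proposed putting prices on the resources so that a large problem separates into cells. Pearsall [15], using a duality argument of Owen [14], justified a version of this procedure by letting the attacker mix tactics in each cell and constraining only his expected use of resources. We call this the *mixed problem*. In the *true problem* every attack must respect the limits. The *error* is the min-max value of the mixed problem less that of the true problem.

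The general bound on the error comes from the Shapley–Folkman lemma; see Aubin and Ekeland [1] and Bi and Tang [2]. For $m$ bounded cells and a fixed number of resources it is $O(1)$. For random integer programs, Dyer and Frieze [7] and Borst, Dadush and Mikulincer [5] obtain gaps of $O(\log^2m/m)$. Their objective is drawn independently of the constraints, whereas our defender shapes the objective after seeing the data.

Work on number partitioning and random discrepancy [3], [4], [5], [11], [19] supplies a subset whose sum is exponentially close to a target, and locates the threshold for exact solutions in integers. One such subset is of little use here, since the defender can protect the cells it contains. The attacker needs a family of subsets that no defense can spoil all at once. Methods of balanced randomization [6], [9], [17] supply families with prescribed marginal probabilities for arbitrary data, but do not guarantee exponential accuracy.

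We prove bounds in both directions that agree up to powers of $m$. Sections II through IV state the assumptions on the random data and construct the attacker's family. Section V obtains the error $e^{-H/k}$ for a linear protection problem. Section VI finds the threshold for exact optimality with integer data. Section VII obtains the error $e^{-2H}$ for the ABM/shelter problem under a limit on total shelters. For that problem Pearsall claimed only a local solution of the mixed version.

Section VI also has a consequence for weighted voting games. Kurz, Napel and Nohn [12] bound the distance between the nucleolus and the normalized weights, and prove equality under a condition requiring many players of each weight. Tanaka and Matsui [18] observed proportional least-core vectors in experiments with random weights from $\{1,\dots,20\}$. We show that, for uniform random weights and a fixed relative quota, equality persists to exponentially large weights, and we find the exponent at which it fails.

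## II. PARTITIONED PROBLEMS WITH RANDOM DATA

Each cell $h=1,\dots,m$ has a null tactic $j=0$ and at least one other tactic. Tactic $j$ has probability $\mu_{hj}$. We index the $N$ non-null tactics by $i=(h,j)$ and collect their probabilities in the vector $\mu$. Tactic $i$ uses a vector $x_i$ of $k$ resources, and $X$ is the matrix with columns $x_i$.

The number $k$ and a constant $L\ge2$ are fixed. We always make the first of the following assumptions, and one of the other two.

1. The probabilities are not random, and $\mu_{hj}\ge1/L$ for all $h$ and $j$, including $j=0$.
2. *Continuous data.* The $x_i$ are independent, lie in $[1/L,L]^k$, and have densities at most $L$.
3. *Integer data.* Here $k=1$, each cell has one non-null tactic, and $x_h=w_h/R$. The $w_h$ are independent and uniform on $\{1,\dots,R\}$, where $R\ge2$ may depend on $m$.

Fix any positive integer $p$. *With high probability* means with probability at least $1-m^{-p}$ for all large $m$. Exponents denoted by $K$ may depend on $p$ and the fixed parameters. Since $p$ is arbitrary, we may intersect polynomially many such events. The letters $C$ and $\kappa$ denote large and small positive constants whose values may change between occurrences.

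A *plan* selects one tactic in each cell. We describe it by its set $S$ of non-null tactics, or by $z=\mathbf 1_S-\mu$. We write $a(S)=\sum_{i\in S}a_i$. Every plan satisfies $1/L\le|z_i|\le1-1/L$.

Let $q(z)$ be the probability of a plan when the cells draw tactics independently. Define
$$H=-\sum_h\sum_{j\ge0}\mu_{hj}\log\mu_{hj},\qquad \ell_{(h,j)}=\log(\mu_{hj}/\mu_{h0}).$$
Then $\kappa m\le H\le Cm$ and
$$q(z)=e^{-H+\ell\cdot z}.\tag{1}$$
Under $q$, the vector $z$ has mean zero, and its covariance matrix $\Gamma$ has eigenvalues in $[L^{-2},1]$.

We need three facts about the data. First, $\mathbb E\,x_ix_i^T\succeq\kappa I$. Hoeffding's inequality for the entries of $XX^T$ therefore gives, with high probability,
$$|X^Tt|^2\ge\kappa m|t|^2\quad\text{for all }t\in\mathbb R^k.\tag{2}$$
For integer data this implies $\mu\cdot x\ge\kappa m$.

Next let $\varphi_i$ be the characteristic function of $x_i$. Let $\Omega=\mathbb R^k$ for continuous data and $\Omega=\{v:|v|\le2\pi R(1-1/L)\}$ for integer data. For every $\delta>0$,
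$$\int_\Omega|\varphi_i|^2\le C,\qquad |\varphi_i(v)|\le1-\kappa(\delta)\quad(v\in\Omega,\ |v|\ge\delta).\tag{3}$$
The first bound is Plancherel's identity, or Parseval's identity over two periods.

For the second bound with continuous data, note that the projection of $x_i$ on a unit vector has bounded support and bounded density. So $v\cdot x_i$ falls in any sufficiently short arc modulo $2\pi$ with probability at most $1/2$.

For integer data, $|\varphi_i(v)|=|\sin(d/2)|/(R\sin(d/2R))$, where $d$ is the distance from $v$ to $2\pi R\mathbb Z$. This is at most $\cos(d/4)$ if $d\le2\pi$, and at most $1/2$ otherwise.

## III. THE PLANS THAT NEARLY EXHAUST THE RESOURCES

We shall show that the plans with resource use very near $X\mu$ are spread in every available direction. Put $\sigma^2=K_1\log m$, where $K_1$ and then $K_2$ will be chosen large.

For continuous data let $\eta^k=m^{K_2}e^{-H}$, and give each plan the weight
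$$G(z)=q(z)\exp\left(-\frac{|Xz|^2}{2\eta^2}-\frac{(\ell\cdot z)^2}{2\sigma^2}\right).$$
In this case set $\theta=0$ and $D=\operatorname{diag}(\eta^2I_k,\sigma^2)$.

For integer data let $\eta=1/R$, and suppose throughout this section that $\eta\ge m^{K_2}e^{-H}$. Use the weight
$$G(z)=q(z)\,\mathbf 1\bigl[w(S)=\lfloor\mu\cdot w\rfloor\bigr]\exp\left(-\frac{(\ell\cdot z)^2}{2\sigma^2}\right).$$
In this case set $\theta=(\lfloor\mu\cdot w\rfloor-\mu\cdot w)/R$ and $D=\operatorname{diag}(0,\sigma^2)$.

Let $M$ be $X$ with the row $\ell$ appended. The matrix $A=D+M\Gamma M^T$ is positive definite when (2) holds. For $a\in\mathbb R^N$ define
$$\lambda=(\lambda_X,\lambda_\ell)=A^{-1}M\Gamma a,\qquad \bar a=a-M^T\lambda,$$
$$[a]^2=\bar a\cdot\Gamma\bar a+\lambda\cdot D\lambda,\qquad u(z)=a\cdot z-\lambda_X\cdot\theta.$$
Direct substitution gives
$$M\Gamma\bar a=D\lambda,\qquad [a]^2\le a\cdot\Gamma a\le|a|^2.\tag{4}$$

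**Proposition.** *For suitable $K_1$ and $K_2$, the following holds with high probability. The total weight is at least $\kappa\eta^km^{-(k+1)/2}$. Under the distribution proportional to $G$, uniformly over all $a$ with $[a]=1$,*
$$\mathbb Eu=o(1),\qquad \mathbb Eu^2=1+o(1),\qquad \mathbb Eu^4\le C,\qquad \mathbb E|u|\ge\kappa.\tag{5}$$

*Proof.* The last estimate follows from the preceding two by Hölder's inequality. We obtain the others from a generating function.

Let $\omega=(t,\tau)$ have independent components. Take $\tau$ normal with mean zero and variance $\sigma^{-2}$. For continuous data take $t$ normal with mean zero and covariance $\eta^{-2}I$. For integer data take $t$ uniform on $[-\pi R,\pi R]$. On its support, $\omega$ has density $\rho_0e^{-\omega\cdot D\omega/2}$, with $\rho_0\ge\kappa\eta^k$.

Write $y=(Xz-\theta,\ \ell\cdot z)$. Then $G(z)=q(z)\mathbb E_\omega e^{i\omega\cdot y}$ and $u=\bar a\cdot z+\lambda\cdot y$. Completing the square in the Gaussian coordinates yields
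$$\sum_zG(z)e^{\zeta u}=e^{\zeta^2\lambda\cdot D\lambda/2}\;\mathbb E_\omega\sum_zq(z)\,e^{\zeta(\bar a\cdot z-i\omega\cdot D\lambda)+i\omega\cdot y}.\tag{6}$$
For integer data this also uses the fact that the first coordinate of $y$ vanishes wherever $G>0$.

Put $\chi^2=\omega\cdot A\omega$ and $Z=\rho_0\int_{\mathbb R^{k+1}}e^{-\chi^2/2}d\omega$. Since $\|A\|\le Cm$, we have $Z\ge\kappa\eta^km^{-(k+1)/2}$. We divide the expectation in (6) into three regions, using a small constant $\delta$.

*The region $|t|\le\delta$, $|\tau|\le\delta$.* Let $\Phi(\xi)=\sum_zq(z)e^{\xi\cdot z}$ and $v=M^T\omega$. The function $\Phi$ is a product over cells. The gradient of the logarithm of its $h$th factor is $\Gamma_h\xi_h+O(|\xi_h|^2)$ near zero. Since $|\bar a|\le L$, for complex $|\zeta|\le\delta$ we obtain
$$\log\Phi(\zeta\bar a+iv)=\log\Phi(\zeta\bar a)+i\zeta\,\bar a\cdot\Gamma v-\tfrac12v\cdot\Gamma v+O\bigl(\|v\|_\infty(1+|v|^2)\bigr).$$
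By (4), the second term cancels the term $-i\zeta\omega\cdot D\lambda$ in (6). The integrand, including the density, is therefore
$$\rho_0\Phi(\zeta\bar a)e^{-\chi^2/2+E},\qquad |E|\le C|\omega|(1+\chi^2),$$
where $E$ also absorbs $-it\cdot\theta$. Choose $\delta$ so that $|E|\le(1+\chi^2)/4$ in this region.

For every $\omega$ we have $|\tau|\le\chi/\sigma$. By (2),
$$\kappa\sqrt m\,|t|\le|X^Tt|\le|v|+|\tau||\ell|\le C\chi+C\sqrt m\,\chi/\sigma.$$
Hence $|\omega|\le C\chi/\sigma$. It follows that $\chi\ge\kappa\sigma$ outside the region, while inside it
$$|e^E-1|\le C\sigma^{-1}\chi(1+\chi^2)e^{\chi^2/4}.$$
The region thus contributes $Z\Phi(\zeta\bar a)(1+O(1/\sigma))$, uniformly for $|\zeta|\le\delta$. On this disk $|\Phi(\zeta\bar a)|\le C$. By Cauchy's estimates, the derivatives at zero through order four agree with those of $Z\Phi(\zeta\bar a)$ to within $o(Z)$.

For the other two regions, differentiate at $\zeta=0$ at most four times. This inserts a polynomial in $z$ and $D^{1/2}\omega$ whose coefficients have absolute sum at most $Cm^2$. There are at most $Cm^4$ possible monomials, and they do not depend on $a$. It suffices to show that each contributes at most $\eta^km^{-k-4}$ in absolute value.

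*The region $|t|\le\delta$, $|\tau|>\delta$.* A Gaussian tail estimate bounds each contribution by $C\eta^ke^{-\delta^2\sigma^2/4}$. This is small enough when $K_1$ is large.

*The region $|t|>\delta$.* After integration over $\tau$, each contribution has the form
$$T=\sum_zq(z)f(z)U_z,\qquad U_z=\int_{|t|>\delta}\psi(t)e^{it\cdot(Xz-\theta)}dt.$$
Here $f$ and $\psi$ do not depend on the data, $\psi$ vanishes outside the support of $t$, and
$$|f(z)|\le Ce^{-(\ell\cdot z)^2/4\sigma^2},\qquad|\psi|\le C\eta^k,\qquad\int|\psi|\le C.$$

First replace $\theta$ by zero. Taking expectations over the data, for two plans $z,z'$ we get
$$|\mathbb E\,U_z\overline{U_{z'}}|\le\iint_{|t|,|t'|>\delta}|\psi(t)\psi(t')|\prod_i|\varphi_i(z_it-z_i't')|\,dt\,dt'.\tag{7}$$
All arguments of the $\varphi_i$ lie in $\Omega$. When $z=z'$, keep two factors of the product and integrate first over $t$. By (3) and Cauchy–Schwarz, $\mathbb E|U_z|^2\le C\eta^k$. Thus $|\mathbb E\,U_z\overline{U_{z'}}|\le C\eta^k$ for every pair.

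Let $n$ be the smaller of the number of coordinates where $z,z'$ agree and the number where they differ. Form $n$ disjoint couples $(i,j)$ with $z_i=z_i'$ and $z_j\ne z_j'$. The matrix
$$\begin{pmatrix}z_i&-z_i'\\z_j&-z_j'\end{pmatrix}$$
has bounded entries, and its determinant has absolute value $|z_i|\ge1/L$.

By (3), the product of the two factors belonging to a couple has bounded $L^2$ norm in $(t,t')$. It is also at most $1-\kappa$ when $|t|>\delta$, since one of its two arguments then has length at least $\kappa\delta$. Use Cauchy–Schwarz on two couples and the pointwise bound on the rest. For $n\ge2$, this bounds (7) by $C\eta^{2k}(1-\kappa)^n$.

If $z,z'$ are drawn independently from $q$, their coordinates $(h,1)$ agree independently across cells, with probabilities bounded away from zero and one. Thus the mean of $(1-\kappa)^n$ is exponentially small. The pairs with $n\ge2$ contribute at most $C\eta^{2k}e^{-\kappa m}$ to $\mathbb E|T|^2$.

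Each plan has at most $2N+2$ partners with $n\le1$. By (1), these pairs contribute at most
$$Cm\eta^k\sum_zq(z)^2|f(z)|^2\le Cm\eta^k\max_zq(z)|f(z)|^2\le Cm\eta^ke^{-H+\sigma^2/2}.$$
Consequently
$$\mathbb E|T|^2\le C\eta^{2k}\left(m^{1+K_1/2-K_2}+e^{-\kappa m}\right).\tag{8}$$

For integer data we must restore $\theta$, which depends on the data. Expand $e^{-it\theta}$ in powers of $t/\pi R$. Since $|\pi R\theta|\le\pi$, we get $|T|\le\sum_j\pi^j|T_j|/j!$, where each $T_j$ is of the form just treated. By Minkowski's inequality, (8) continues to hold.

When $K_2$ is large, Chebyshev's inequality and a union bound give the required estimate for all monomials.

The derivatives of (6) at zero through order four therefore equal those of $Ze^{\zeta^2\lambda\cdot D\lambda/2}\Phi(\zeta\bar a)$, to within $o(Z)$. This function has value $Z$, first derivative zero, second derivative $Z[a]^2$, and fourth derivative $O(Z)$. ∎

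## IV. TWO CONSEQUENCES FOR CONTINUOUS DATA

The first lemma serves the attacker. It correlates the cells' choices without changing their probabilities.

**Lemma 1.** *Under Assumptions 1 and 2, with high probability there is a distribution $\nu$ on plans such that*

1. $\mathbb E_\nu z=0$;
2. $|Xz|\le m^Ke^{-H/k}$ *for every plan in its support;*
3. $\mathbb E_\nu(a\cdot z)^2\le2|a|^2$ *for every $a$.*

*Proof.* Here $u=a\cdot z$, and $[a]>0$ whenever $a\ne0$. Discard the plans with $|Xz|>m\eta$. When $[a]=1$ we have $|u|\le C\sqrt m+|D^{-1/2}y|$. Also $G(z)=q(z)\exp(-|D^{-1/2}y|^2/2)$. So the discarded plans contribute at most $e^{-m^2/4}$ to each unnormalized moment through order four. The total weight is at least $e^{-Cm}$, and hence (5) holds for the normalized remainder $G_1$.

The set $\{\mathbb E_{G_1}[f(z)z]:|f|\le1/4\}$ is compact and convex. Its support function at $a$ is $\frac14\mathbb E_{G_1}|a\cdot z|$, which by (5) is at least $|\mathbb E_{G_1}a\cdot z|$. The set therefore contains $-\mathbb E_{G_1}z$.

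For the corresponding $f$, take $\nu$ proportional to $(1+f)G_1$. It has mean zero, and $\nu\le\frac53G_1$. Statement 3 follows from (4) and (5). ∎

The second lemma serves the defender. Plans that are probable under $q$ are few, so none of them fits the resources very closely.

**Lemma 2.** *Let $\varepsilon_0=(m^{-p-1}e^{-H})^{1/k}$. Under Assumptions 1 and 2, with high probability every plan satisfies*
$$|Xz|\ge\varepsilon_0e^{\ell\cdot z/k}.$$

*Proof.* For a fixed plan, $Xz$ has density at most $L^{k+1}$. By (1), the inequality fails with probability at most $Cm^{-p-1}q(z)$. Sum over plans. ∎

## V. A LINEAR PROTECTION PROBLEM

Suppose that tactic $i$ uses resources $x_i$ and pays $P_i-Y_i$. The null tactic uses and pays nothing. The defender chooses $0\le Y_i\le P_i$ at total cost $\sum_i\beta_iY_i$.

Choose multipliers $V\in[1/L,L]^k$ and $W>0$, and assume $P_i\ge V\cdot x_i+1$. The method makes every tactic tie with the null tactic at prices $V$. It chooses the probabilities so that protection is just worth its price:
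$$Y_i^0=P_i-V\cdot x_i,\qquad\mu_i=W\beta_i.$$
We suppose that these probabilities satisfy Assumption 1. As in [15], the resource levels are outputs: $c=X\mu$ and $b=\beta\cdot Y^0$.

Describe a defense by its remaining payoffs $r=P-Y$, so that $r^0=X^TV$. A defense is affordable exactly when $\mu\cdot r\ge V\cdot c$. The mix $\mu$ earns at least $V\cdot c$ against every affordable defense, and no feasible mix earns more against $r^0$. The mixed value is therefore $V\cdot c$. The true value is
$$\min_{r\text{ affordable}}\ \max_{S:\,x(S)\le c}r(S).$$

**Theorem 1.** *For this problem under Assumptions 1 and 2, there is a constant $K$ such that, with high probability, the error lies between $m^{-K}e^{-H/k}$ and $m^Ke^{-H/k}$.*

*Proof.* For the upper bound, let $K$ be the exponent of Lemma 1 with $2L$ in place of $L$, and put $\varepsilon=m^Ke^{-H/k}$. Apply that lemma to the non-null probabilities $(1-\varepsilon)\mu$. Their entropy is $H+o(1)$.

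Every plan in the resulting support has $x(S)\le(1-\varepsilon)c+2\varepsilon\mathbf 1\le c$, since each component of $c$ is at least $m/L^2$. Against any affordable defense, the mean payoff of these plans is at least $(1-\varepsilon)V\cdot c$. The error is thus at most $Cm\varepsilon$.

For the lower bound, the defender leaves more value on the tactics with high log-odds. Let $\gamma=(\mu\cdot\ell)/(V\cdot c)$, which is bounded, and take
$$r=r^0+\varepsilon(\ell-\gamma r^0),\qquad\varepsilon=\frac{\varepsilon_0}{2Lk}.$$
Then $\mu\cdot r=V\cdot c$, and $0\le r\le P$ for large $m$.

A feasible plan has $Xz\le0$, and so $V\cdot Xz\le-|Xz|/L$. By Lemma 2 and $e^t\ge1+t$,
$$r(S)-V\cdot c=(1-\varepsilon\gamma)V\cdot Xz+\varepsilon\,\ell\cdot z\le-\frac{\varepsilon_0}{2L}\left(1+\frac{\ell\cdot z}k\right)+\varepsilon\,\ell\cdot z=-\frac{\varepsilon_0}{2L}.$$
Enlarging $K$ gives both bounds. ∎

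## VI. EXACT OPTIMALITY WITH INTEGER DATA

With integer data, the method's defense can solve the true problem exactly. Whether it does depends on how $\log R$ compares with the entropy.

**Theorem 2.** *Consider the problem of Section V under Assumptions 1 and 3. There is a constant $K$ with the following properties.*

*(a) If $R\le m^{-K}e^H$, then with high probability $Y^0$ is the unique optimal defense in the true problem.*

*(b) If $R\ge m^Ke^H$, then with high probability $Y^0$ is not optimal in the true problem.*

*Proof of (a).* By the Proposition, some plans have $w(S)=\lfloor\mu\cdot w\rfloor$. These are the best attacks on $r^0=Vx$.

Any other affordable defense can be written $r=(1+\gamma)r^0+a$, with $\gamma\ge0$ and $\mu\cdot a=0$. If $a=0$, it is strictly worse than $r^0$. Otherwise it suffices to find one of these plans with $a(S)>0$.

The equality $[a]=0$ would force $\bar a=0$ and $\lambda_\ell=0$, making $a$ a multiple of $x$. This is impossible since $\mu\cdot a=0$. We may therefore scale so that $[a]=1$. From $\mu\cdot a=0$ we obtain
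$$|\lambda_X|\,\mu\cdot x\le|\mu\cdot\bar a|+|\lambda_\ell||\mu\cdot\ell|\le C\sqrt m+Cm/\sigma,$$
so $\lambda_X=o(1)$.

By (5), some plan with $G(z)>0$ has $u(z)\ge\kappa$. For this plan, $a(S)=a\cdot z=u(z)+\lambda_X\theta>0$.

*Proof of (b).* Call $\mu\cdot w-w(S)$ the slack of a plan. The best attacks on $r^0$ are those with the least nonnegative slack $\Delta$. We have $\Delta<R$, since otherwise another cell could be attacked.

Suppose $r^0$ is optimal. Since $0<r^0<P$, no direction $a$ with $\mu\cdot a=0$ can have $a(S)<0$ for every best attack. By separation in the hyperplane $\mu^\perp$, some convex combination of the best attacks' indicator vectors equals $\gamma\mu$ for a scalar $\gamma$. Taking the inner product with $w$ and using (2) gives
$$\gamma=1-\Delta/(\mu\cdot w)=1-O(1/m).$$

This has two consequences. The mean of $\ell\cdot z$ in the combination is at least $-C$, so some best attack has $q(z)\ge e^{-H-C}$. Also $0<\gamma\mu_1<1$, so some best attacks contain cell 1 and others omit it. Put $B=m^{p+1}$. We show that the first consequence is unlikely together with $\Delta\le B$, and the second together with $\Delta>B$.

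At most $e^{H+C}$ plans have $q(z)\ge e^{-H-C}$. Conditioning on all weights but $w_1$, we see that each has slack in $[0,B]$ with probability at most $(LB+1)/R$. The first case therefore has probability at most $CBe^H/R$.

For the second case, fix $w_2,\dots,w_m$. Call a value of $w_1$ *bad* if $\Delta>B$ and the best attacks are of both kinds. Increase a bad value by an integer between $1$ and $B$. The slack falls for plans containing cell 1 and rises for the others, in each case by less than $B$. All feasible plans remain feasible.

If a new plan becomes feasible, its slack is less than $B$. If none does, every best attack now contains cell 1. In neither event is the new value bad. Bad values are thus more than $B$ apart, and have total probability at most $1/B+1/R$.

For large $K$, these probabilities and the probability that (2) fails sum to at most $m^{-p}$. ∎

Now consider a voting game in which a coalition wins if it holds at least a fixed fraction $\vartheta\in(0,1)$ of the total weight. Its least core consists of the divisions of one unit that maximize the least payment to a winning coalition. The nucleolus belongs to the least core.

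Passing to complements of coalitions gives the protection problem with $\mu_h=1-\vartheta$ and with $P$ too large to bind. Theorem 2 therefore applies with
$$H=-m[\vartheta\log\vartheta+(1-\vartheta)\log(1-\vartheta)].$$

**Corollary.** *Let the $m$ voting weights be independent and uniform on $\{1,\dots,R\}$. If $2\le R\le m^{-K}e^H$, then with high probability the normalized weight vector is the only point of the least core, and hence is the nucleolus. If $R\ge m^Ke^H$, then with high probability it lies outside the least core.*

## VII. THE ABM/SHELTER DEPLOYMENT PROBLEM

We take the model of [15, Section VII], in which all quantities are divisible. City $h$ has population $P_h$ and damage parameter $s_h$. The defender installs $Y_h\ge0$ interceptors at price $\alpha$. He leaves $Q_h\in[0,P_h]$ people unsheltered and shelters the rest at price $\beta$. An attack with $n$ warheads then kills
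$$Q_h\left(1-e^{-s_h(n-Y_h)_+}\right).$$

Fix positive $\alpha,\beta$ and positive multipliers $V,W$ with $\mu=W\alpha/V<1$. In this section $\mu$ is a scalar. Assume that the pairs $(P_h,s_h)$ are independent, lie in $[1/L,L]^2$, have densities at most $L$, and satisfy $s_hP_h\ge(1+1/L)V$. Every city is then in Pearsall's Case 4 or Case 5, the cases in which tactics are mixed.

Define
$$x_h(Q)=\left(\frac QV-\frac1{s_h}\right)_+,\qquad y_h(Q)=x_h(Q)-\frac{\log(1+s_hx_h(Q))}{s_h}.$$
The method chooses $Q_h^0$ to minimize $B_h(Q)=\alpha y_h(Q)-\beta Q$ on $[0,P_h]$, and sets $Y_h^0=y_h(Q_h^0)$. It attacks city $h$ with probability $\mu$, using
$$x_h=x_h(Q_h^0)=\min\left\{\frac{P_h}V-\frac1{s_h},\ \frac{V\beta}{s_h(\alpha-V\beta)}\right\}$$
warheads. The second entry is omitted if $\alpha\le V\beta$.

The arsenal is $c=\mu\sum_hx_h$, the budget is the cost of this defense, and the reported value is $Vc$. The entropy is
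$$H=-m[\mu\log\mu+(1-\mu)\log(1-\mu)].$$
Each entry in the minimum has bounded density, so the $x_h$ satisfy Assumption 2 with $k=1$ and a larger $L$.

Fix $\bar\mu\in(\mu,1)$. Call an affordable defense *admissible* if its total number of shelters exceeds the method's total by at most $(1-\mu/\bar\mu)V\sum_hx_h$. No restriction is placed on the distribution of shelters or interceptors among cities.

**Theorem 3.** *Under these assumptions, the mixed min-max value over admissible defenses is $Vc$. There is a constant $K$ such that, with high probability:*

*(a) against every admissible defense, some attack with at most $c$ warheads kills at least $Vc-m^Ke^{-2H}$;*

*(b) against some admissible defense, every attack with at most $c$ warheads kills at most $Vc-m^{-K}e^{-2H}$.*

The budget can buy at most $(\alpha/\beta)\sum_hY_h^0\le(\alpha/\beta)\sum_hx_h$ additional shelters. Hence, if $\alpha<(1-\mu)V\beta$, a choice of $\bar\mu$ near one makes every affordable defense admissible. The defense in (b) changes only interceptors, so the theorem also covers the problem without shelters.

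*Proof.* Describe any affordable defense by
$$\tilde x_h=x_h(Q_h),\qquad\xi_h=\tilde x_h-x_h,\qquad d_h=Y_h-y_h(Q_h).$$
On $[V/s_h,P_h]$ we have $B_h''(Q)=\alpha/(s_hQ^2)\ge\kappa$. Below $V/s_h$, the function $B_h$ is decreasing and $x_h(Q)$ is constant. Thus $B_h(Q_h)-B_h(Q_h^0)\ge\kappa\xi_h^2$, and the budget constraint gives
$$\sum_hd_h\le-\kappa|\xi|^2.\tag{9}$$

Put $\Psi(v)=-\log(1-v)-v$. If $\tilde x_h>0$, inverting the damage function shows that killing $Vf$ people in city $h$, where $0<Vf<Q_h$, takes exactly
$$d_h+f+\Psi\bigl(s_h(f-\tilde x_h)\bigr)/s_h\tag{10}$$
warheads. We have $\Psi(v)\ge\kappa v^2$ on $[-C,1)$ and $\Psi(v)\le v^2$ for $|v|\le1/2$. If $\tilde x_h=0$, then $d_h\ge0$, so the city can be left alone at a cost no greater than (10) with $f=0$.

By (10), the method's defense allows at most $V$ deaths per warhead. Against an admissible defense, put
$$\mu^*=c\Big/\sum_h\tilde x_h.$$
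Admissibility gives $\sum_h\tilde x_h\ge c/\bar\mu$. Hence $\mu^*$ lies in a fixed interval $[\kappa,\bar\mu]$ containing $\mu$, and
$$|\mu^*-\mu|\le C|\xi|/\sqrt m.\tag{11}$$
Attacking each city with probability $\mu^*$ and $f=\tilde x_h$ kills $Vc$ on average. By (9), it uses at most $c$ warheads on average. This proves the assertion about the mixed value.

*Proof of (a).* The defender can influence $\mu^*$ after seeing the data, so the attacker must prepare for many values. Consider $\mu$ and the numbers
$$\mu\pm m^{-1}e^{-H}(1+1/m)^j,\qquad j=0,1,\dots,$$
that lie in $[\kappa,\bar\mu]$. There are $O(m^2)$ of them. With high probability, Lemma 1 holds for each as the common probability of attack. Assume this event, which does not depend on the defense.

Given an admissible defense, choose the listed number $\tilde\mu$ that lies between $\mu$ and $\mu^*$ and is closest to $\mu^*$. Then
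$$|\tilde\mu-\mu^*|\le\bigl(|\mu^*-\mu|+e^{-H}\bigr)/m.\tag{12}$$
Let $\nu$ be the corresponding distribution, and put $z=\mathbf 1_S-\tilde\mu\mathbf 1$.

If $|\tilde\mu-\mu|\le1/m$, the entropy at $\tilde\mu$ is $H+O(1)$. Otherwise (11) gives $|\xi|\ge\kappa/\sqrt m$, which exceeds the exponentially small bound in Lemma 1. In either case, on the support of $\nu$,
$$|x\cdot z|\le Cm^Ke^{-H}+|\xi|.$$
Now
$$\tilde x(S)-c=x\cdot z+\xi\cdot z+(\tilde\mu-\mu^*)\sum_h\tilde x_h.$$
Statement 3 of Lemma 1, together with (11) and (12), gives
$$\mathbb E_\nu(\tilde x(S)-c)^2\le C|\xi|^2+Cm^{2K}e^{-2H}.$$
On the other hand, (9) gives $\mathbb E_\nu d(S)=\tilde\mu\sum_hd_h\le-\kappa|\xi|^2$. So for any fixed $C_1$ and large $m$, some set $S$ satisfies
$$d(S)+\frac{C_1}m(\tilde x(S)-c)^2\le m^{2K}e^{-2H}.\tag{13}$$

Since $d(S)\ge-Cm$, a large choice of $C_1$ makes $|\tilde x(S)-c|/m$ as small a constant as we please. Define $\zeta=c/\tilde x(S)-1$. We may then assume
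$$|\zeta|\le2|\tilde x(S)-c|/c<1,\qquad|\zeta s_h\tilde x_h|\le1/2\quad\text{for all }h.$$

Attack the cities of $S$ with $f=(1+\zeta)\tilde x_h$. This kills exactly $Vc$. By (10), it uses at most
$$c+d(S)+\frac{C_2}m(\tilde x(S)-c)^2$$
warheads, where $C_2$ does not depend on $C_1$.

Take $C_1\ge C_2$. By (13), the arsenal is exceeded by at most $m^{2K}e^{-2H}$. Withdrawing the excess loses at most $L^2$ deaths per warhead. This proves (a) after enlarging $K$.

*Proof of (b).* Keep the method's shelters, so that $\tilde x=x$, and now let $z=\mathbf 1_S-\mu\mathbf 1$. Every coordinate of $\ell$ equals $\log(\mu/(1-\mu))$. Change the interceptors by
$$d=-\varepsilon(\ell-\gamma x),\qquad\gamma=\sum_h\ell_h\Big/\sum_hx_h,$$
where $\varepsilon$ is exponentially small and will be specified below. The number $\gamma$ is bounded. Since $\sum_hd_h=0$ and $Y_h^0\ge\kappa$, this defense is admissible.

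Consider an attack with at most $c$ warheads. Let $S$ be the set of cities that suffer deaths, and write the total deaths as $V(c-F)$. Summing (10) over $S$ and using Cauchy–Schwarz gives
$$F\ge d(S)+4g\,(F+x\cdot z)^2,\qquad g=\kappa/m.\tag{14}$$
Since $d(S)=d\cdot z$ and $(F+x\cdot z)^2\ge\frac12(x\cdot z)^2-F^2$,
$$F+4gF^2\ge\bigl[g(x\cdot z)^2-\varepsilon\,\ell\cdot z\bigr]+\bigl[g(x\cdot z)^2+\varepsilon\gamma\,x\cdot z\bigr].$$

Choose $\varepsilon=2g\varepsilon_0^2$. Lemma 2 gives $(x\cdot z)^2\ge\varepsilon_0^2(1+2\ell\cdot z)$, so the first bracket is at least $g\varepsilon_0^2$. Completing the square shows that the second is at least $-g\gamma^2\varepsilon_0^4$. For large $m$, therefore,
$$F(1+4gF)\ge g\varepsilon_0^2/2.$$
Also $F\ge d(S)\ge-1$. Either $F>1$, or $1+4gF\in[1/2,2]$. In both cases $F\ge g\varepsilon_0^2/4$, which proves (b). ∎

## VIII. CONCLUDING REMARKS

These results have three principal limitations.

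1. The data must be random.
2. Theorem 3 limits the total number of shelters.
3. The bounds leave a polynomial factor undetermined, and no fast way of finding the attacks is given.

The first two cannot simply be removed, and the third remains open.

1. Take identical cities, with $\mu m$ halfway between two integers. Every plan has $|x\cdot z|\ge x_1/2$, and (14) with $d=0$ gives an error of at least $\kappa/m$. Identical single-target cells in the one-resource protection problem give an error of at least $Vx_1/2$ in the same way.

2. Take $\alpha=\beta=1$, $V=0.99$, $\mu=1/2$ and $s_hP_h\ge99$. The method reports more than $49\sum_h1/s_h$ deaths. Exchanging all its interceptors for shelters leaves only $(\log100)\sum_h1/s_h<4.7\sum_h1/s_h$ people exposed. This is a failure of the kind against which Pugh [16] warned, and it already occurs in the mixed problem.

3. We have not determined the correct powers of $m$ or the cost of computing the attacks. The defender needs no such computation, however. In Theorems 1 and 3, the method's own defense is within the stated upper bound of the best defense in the class considered, and the defenses that establish the lower bounds are given by explicit formulas.
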